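\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\D{\mathbb{D}}
\def\X{\mathcal{X}}
\def\J{\mathcal{J}}
\def\Hs{\mathcal{H}}
\def\Lo{\mathcal{L}}
\def\Mo{\mathcal{M}}
\def\Uad{\mathcal{U}_{ad}}

\keywords{Optimal control, nonlocal nonlinearity, turnpike property, invariant measures, second order optimality conditions}

\begin{document}
\title[Static targets and long-time regimes]{Static targets, prescribed long-time regimes and loss of quadratic growth for a parabolic control problem with a nonlocal nonlinearity}
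\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the tracking problem of Kenne, Djomegne and Mophou for a heat equation whose mortality rate $a$ depends on the total population. The initial datum and the box-constrained controls are nonnegative, and the target does not depend on time. Assume that $a'>0$ on the interval of steady total populations. We prove that, for any time-periodic admissible control, and more generally for any stationary law of controls, there is a smooth target for which all optimal controls on long horizons reproduce that regime to a prescribed accuracy, weakly and on average in time. We also prove that, as soon as $a$ is not constant on that interval, there is a smooth target for which the quadratic growth constant is $O(T^{-2})$ at every optimal control, $T$ being the horizon. The main step is to construct a dense family of periodic controls that can be recovered from the time average of their states.
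\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain of class $C^\infty$, and let $\omega\subseteq\Omega$ be open and nonempty. For a horizon $T>0$ we write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\omega_T=\omega\times(0,T)$. Given $\mu>0$, we are concerned with the problem
\begin{equation}\label{opt}
\min_{v\in\Uad}\J(v),\qquad \J(v):=\frac12\int_Q|y-y_d|^2\,dx\,dt+\frac\mu2\int_{\omega_T}|v|^2\,dx\,dt .
\end{equation}
Here $\Uad=\{v\in L^\infty(\omega_T):\alpha\le v\le\beta\}$, and the state $y=G(v)$ solves
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
y_t-\Delta y+a(l(y(t)))\,y&=&v\chi_\omega&\text{in }Q,\\
\partial y/\partial\mathbf n&=&0&\text{on }\Sigma,\\
y(0)&=&y^0&\text{in }\Omega,
\end{array}\right.
\qquad l(z):=\int_\Omega z\,dx .
\end{equation}
One may think of $y$ as a population density, of $v$ as a supply, and of $a(l(y))$ as a death rate caused by crowding. The following hypotheses are in force throughout.

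\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item The function $a\in C^2(\R)$ is nondecreasing, $0<a_0\le a\le a_1$, and $a'$, $a''$ are bounded.
\item We have $0\le\alpha<\beta$ and $0\le y^0\in L^\infty(\Omega)$. The target $y_d\in L^\infty(\Omega)$ is \emph{static}, that is, independent of time.
\end{itemize}
\end{assumption}

The first item is the assumption of Kenne, Djomegne and Mophou \cite{KDM}. The second makes the problem autonomous and keeps the population nonnegative. Put $f(r)=ra(r)$, so that $f'\ge a_0$ on $[0,\infty)$. The total populations of the nonnegative steady states fill the interval
\[
I:=\{r\ge0:\ \alpha|\omega|\le f(r)\le\beta|\omega|\}.
\]

The analysis in \cite{KDM} culminates in a quadratic growth theorem \cite[Theorem 6.5]{KDM}. If $u$ satisfies the first order condition and $\J''(u)$ is positive on the nonzero critical directions, then there are $\eta,\gamma>0$ such that
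\begin{equation}\label{growth}
\J(v)\ge\J(u)+\frac\eta2\|v-u\|^2_{L^2(\omega_T)}\quad\text{for all }v\in\Uad\text{ with }\|v-u\|_{L^2(\omega_T)}\le\gamma .
\end{equation}
The constants are not quantified. When $a$ is constant, one can take $\eta=\mu$ for every $T$. Under Assumption \ref{ass} the nonlinear equation is still exponentially stable, and no datum depends on time. One may therefore hope that optimal states settle near an equilibrium, and that \eqref{growth} can be made uniform in $T$, at least for most targets. We show how far this is from being true.

\begin{itemize}
\item Suppose that $a'>0$ on $I$, and prescribe any time-periodic admissible control, with any period and any spatial pattern. Then there is a static target $y_d\in C_c^\infty(\omega)$ such that, for all large $T$, every optimal state follows the corresponding periodic orbit to a prescribed accuracy, on average in time (Corollary \ref{cor:periodic}). More generally, the time statistics of the optimal controls can be brought arbitrarily close to any shift-invariant probability measure (Theorem \ref{thm:main}). Only $y_d$ is chosen; all the other data are fixed.
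\item Suppose only that $a$ is not constant on $I$. Then there is a static target such that \eqref{growth} forces $\eta\le CT^{-2}$, at every optimal control, for all large $T$ and whatever the radius $\gamma$ (Theorem \ref{thm:growth}). This persists under small perturbations of the target.
\end{itemize}

Convergence of optimal trajectories to an optimal steady state is known as the turnpike property; see the survey \cite{TZ}. For semilinear heat equations with small static targets it was established by Porretta and Zuazua \cite{PZ} and by Pighin \cite{P1}. The question of large targets is raised in \cite{TZh}. For a local nonlinearity and unconstrained controls acting on all of $\Omega$, Pighin \cite{P1} proved that the averaged optimal cost tends to the steady optimal cost for every static target. In our setting the case $\omega=\Omega$ is no exception. Periodic turnpikes are obtained in \cite{TZZ,TZeZ} for problems with periodic data. On the negative side, it is known that tracking problems can have two global minimizers \cite{P2,CH}.

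That a periodic control may beat all steady ones is classical \cite{Col}. The results closest in spirit to ours realize arbitrary dynamics as optimal by designing the whole cost function. They are due to Boldrin and Montrucchio \cite{BM} for discounted problems and to Jenkinson \cite{Jen} in ergodic optimization; see also Ma\~n\'e \cite{Man}. We are not aware of such a result when only a static target can be varied. There are two difficulties.
\begin{itemize}
\item A static target sees only the time average of the state, which is a single function of $x$. We must recover a whole space-time regime from this function.
\item The nonlinearity acts through one scalar quantity, the mortality. It has to serve as a clock for the entire pattern, although for competing controls it is merely Lipschitz continuous in time.
\end{itemize}
We modify the prescribed control on a small subset of $\omega$, so that the spatial singularities of the mean state record the law of the mortality and of its time derivatives. A separation argument then produces the target. The use of invariant measures and separation comes from ergodic optimization \cite{Jen,Man}. Step 3 in the proof of Theorem \ref{thm:ident} is an instance of the lift zonoid order of Koshevoy and Mosler \cite{KM}. Section \ref{sec:second} uses the classical device of cutting off a Jacobi field.

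Section \ref{sec:prel} sets up the framework. The modified controls are built in Section \ref{sec:marked} and identified from their mean states in Section \ref{sec:ident}. Section \ref{sec:long} contains the result on long-time regimes, and Section \ref{sec:second} the bound on the growth constant. Section \ref{sec:concl} lists the limitations. Three technical lemmas are proved in the Appendix.

\section{Preliminary results}\label{sec:prel}
We denote by $(\cdot,\cdot)$ the scalar product of $L^2(\Omega)$ and by $e^{\tau\Delta}$ the Neumann heat semigroup. Constants $C,c>0$ never depend on $T$ or on the admissible control under consideration.

\subsection{Optimality conditions}
Let $u\in\Uad$, $y=G(u)$ and $m=l(y)$. Integrating \eqref{model} over $\Omega$ gives
\begin{equation}\label{ode}
m'+f(m)=\int_\omega u\,dx .
\end{equation}
The maximum principle, applied to the linear equation with coefficient $a(m(t))\ge a_0$, gives
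\begin{equation}\label{bound}
0\le y\le\max\{\|y^0\|_{L^\infty(\Omega)},\beta/a_0\}.
\end{equation}
Consider the following operators, with Neumann boundary conditions:
\[
\Lo z=z_t-\Delta z+a(m)z+a'(m)\,l(z)\,y,\qquad \Lo^*p=-p_t-\Delta p+a(m)p+a'(m)\,(y,p).
\]
The adjoint state solves $\Lo^*q=y-y_d$, $q(T)=0$. For each $t$, define a symmetric operator on $L^2(\Omega)$ by
\[
\Mo z=z-a'(m)\big(l(z)\,q+(q,z)\big)-a''(m)\,(y,q)\,l(z).
\]
We use these facts from \cite[Sections 4--6]{KDM}. Problem \eqref{opt} has a solution. The functional $\J$ is of class $C^2$ on $L^\infty(\omega_T)$, and its derivatives extend continuously to directions $v\in L^2(\omega_T)$, with
\begin{equation}\label{hess}
\J'(u)v=\int_{\omega_T}(q+\mu u)v\,dx\,dt,\qquad \J''(u)v^2=\int_0^T(\Mo z_v,z_v)\,dt+\mu\|v\|^2_{L^2(\omega_T)},
\end{equation}
where $\Lo z_v=v\chi_\omega$ and $z_v(0)=0$. Optimal controls satisfy the first order condition
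\begin{equation}\label{proj}
u=\min\{\max\{\alpha,-q/\mu\},\beta\}\quad\text{in }\omega_T .
\end{equation}
If \eqref{proj} holds, the critical cone $C(u)$ contains every $v\in L^2(\omega_T)$ that vanishes outside $\{\alpha<u<\beta\}$.

\subsection{Controls defined for all times}
Let $\X=\{v\in L^\infty(\omega\times\R):\alpha\le v\le\beta\}$, with the weak-$\star$ topology. It is compact and metrizable, and the shifts $(S_tv)(x,s)=v(x,s+t)$ form a continuous flow on it.

Equation \eqref{ode} leaves $I$ forward invariant, and two nonnegative solutions approach each other at the rate $e^{-a_0t}$. Hence, for each $v\in\X$, it has exactly one solution $m_v:\R\to I$. We set
\begin{equation}\label{entire}
b_v:=a(m_v),\qquad y_v(t):=\int_0^\infty\exp\Big(-\int_{t-\tau}^tb_v\Big)\,e^{\tau\Delta}\big(\chi_\omega v(t-\tau)\big)\,d\tau .
\end{equation}
Both $l(y_v)$ and $m_v$ are bounded solutions of $r'+b_vr=\int_\omega v$ on $\R$, so they coincide. Thus $y_v$ solves the equation in \eqref{model} for all times. These objects commute with shifts. In particular they are periodic when $v$ is.

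\begin{lemma}\label{lem:entire}
If $v_k\to v$ in $\X$, then $m_{v_k}\to m_v$ and $y_{v_k}\to y_v$ uniformly on compact subsets of $\R$ and of $\overline\Omega\times\R$, respectively. Moreover, for all $v\in\X$,
\begin{equation}\label{forget}
\|G(v|_{\omega_T})(t)-y_v(t)\|_{L^\infty(\Omega)}\le Ce^{-a_0t/2},\qquad 0\le t\le T .
\end{equation}
\end{lemma}

\begin{proof}
The functions $m_{v_k}$ are uniformly Lipschitz, and every locally uniform limit point solves \eqref{ode} with the control $v$. Hence $m_{v_k}\to m_v$. Formula \eqref{entire} then gives pointwise convergence of $y_{v_k}$. Since $y_{v_k}$ and $(\partial_t-\Delta)y_{v_k}$ are uniformly bounded, parabolic regularity makes the sequence equicontinuous.

Next, let $y=G(v|_{\omega_T})$ and $m=l(y)$. The difference $z=y-y_v$ solves
\[
z_t-\Delta z+a(m)z=(a(m_v)-a(m))\,y_v=O(e^{-a_0t}).
\]
Therefore $\|z(t)\|_{L^\infty(\Omega)}\le C(1+t)e^{-a_0t}$.
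\end{proof}

\subsection{Invariant measures}
Let $\mathcal P$ be the compact set of Borel probability measures on $\X$, with the weak topology, and let $\mathcal I\subset\mathcal P$ be the set of shift-invariant ones. We extend $u\in\Uad$ by $\alpha$ outside $(0,T)$. The \emph{empirical measure} of $u$, and the \emph{orbit measure} of a $P$-periodic $w\in\X$, are
\[
\nu^T_u:=\frac1T\int_0^T\delta_{S_tu}\,dt\in\mathcal P,\qquad \nu_w:=\frac1P\int_0^P\delta_{S_tw}\,dt\in\mathcal I .
\]
Every limit of empirical measures with $T\to\infty$ is invariant. The next lemma is a standard concatenation argument, cf.\ \cite{Sig}.

\begin{lemma}\label{lem:dense}
Orbit measures of periodic controls are dense in $\mathcal I$.
\end{lemma}

\begin{proof}
Let $\nu\in\mathcal I$. By the Stone--Weierstrass theorem, it suffices to approximate the integrals of finitely many $\Phi\in C(\X)$ that depend only on $v|_{\omega\times(-R,R)}$. The function $\Phi_L=L^{-1}\int_0^L\Phi\circ S_t\,dt$ has the same integral as $\Phi$. Choose $v_1,\dots,v_N$ such that $N^{-1}\sum_i\Phi_L(v_i)$ is within $1/L$ of this integral for each $\Phi$. Let $w$ be the $NL$-periodic control made of the pieces $v_i|_{\omega\times(0,L)}$ placed one after another. Then $\int\Phi\,d\nu_w-\int\Phi\,d\nu=O((R+1)/L)$, and we let $L\to\infty$.
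\end{proof}

Fix $\nu\in\mathcal I$, and write $\E$ for integration against $\nu$. On the real Hilbert space $\Hs=L^2(\X,\nu)$, the operators $U_t\phi=\phi\circ S_t$ form a strongly continuous group of isometries. Its generator $\phi\mapsto\phi'$ is skew-adjoint, and we denote its domain by $\Hs^1$. If $\phi\in\Hs^1$, then $\E\phi'=0$. Moreover, by Fubini's theorem, for a.e.\ $v$ the function $t\mapsto\phi(S_tv)$ belongs to $H^1_{loc}(\R)$ and has derivative $\phi'(S_tv)$.

Define the continuous functions
\[
b(v):=b_v(0),\qquad \kappa_\tau(v):=\exp\Big(-\int_0^\tau b_v\Big)\le e^{-a_0\tau}\quad(\tau\ge0).
\]
We have $|U_tb-b|\le C|t|$. Hence $b\in\Hs^1$, the derivative $b'$ is bounded, and multiplication by $b$ preserves $\Hs^1$ and obeys the product rule. The contraction semigroup $\phi\mapsto\kappa_\tau U_\tau\phi$ equals $e^{-\tau A}$, where
\[
A\phi=b\phi-\phi',\qquad A^*\phi=b\phi+\phi'\qquad(\phi\in\Hs^1).
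\]
We put
\[
\theta_0=1,\qquad\theta_1=A1=b,\qquad\theta_2=A^21=b^2-b'.
\]

We also need the value of a control at time $0$. For $x\in\omega$, let $V(x)(v)\in[\alpha,\beta]$ be the upper limit, as $j\to\infty$, of the mean of $v$ over the ball of $\R^{n+1}$ with center $(x,0)$ and radius $1/j$. This is a Borel function of $(x,v)$, and $V(x)(S_tv)=v(x,t)$ for a.e.\ $(x,t)$. By \eqref{entire}, Fubini's theorem and invariance, the \emph{mean state} of $\nu$ is
\begin{equation}\label{mean}
\bar y(\nu):=\int_\X y_v(0)\,d\nu(v)=\int_0^\infty e^{\tau\Delta}\big(\chi_\omega\,\E[\kappa_\tau V]\big)\,d\tau .
\end{equation}
By Lemma \ref{lem:entire}, the map $\bar y:\mathcal I\to L^2(\Omega)$ is affine and continuous.

\section{Existence of marked controls}\label{sec:marked}
A Borel subset of an open set $U$ is called \emph{thick} in $U$ if it meets every ball contained in $U$ in a set of positive measure. Every nonempty open set contains a sequence of disjoint thick sets of arbitrarily small total measure, cf.\ \cite{Rud}. To see this, enumerate the pairs formed by a ball from a countable base and an index. For each pair in turn, choose in the ball a nowhere dense compact set of small positive measure, disjoint from those already chosen, and assign it to that index.

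\begin{definition}\label{def:marked}
Let $u_*\in\X$ be $P$-periodic with values in $\{\alpha,\beta\}$, and let $\T=\R/P\mathbb Z$. We say that $u_*$ is \emph{marked} if $B:=b_{u_*}$ is a trigonometric polynomial and the following conditions hold.
\begin{enumerate}
\item[(M1)] The map $(B,B',B''):\T\to\R^3$ is injective.
\item[(M2)] No Fourier coefficient of the periodic function $\sigma(t):=\exp\big(-\int_0^t(B-\bar B)\big)$ vanishes. Here $\bar B$ is the mean of $B$.
\item[(M3)] There are sets $\omega_\alpha$ and $\omega_\beta$, both thick in $\omega$, such that $u_*=\alpha$ on $\omega_\alpha\times\R$ and $u_*=\beta$ on $\omega_\beta\times\R$.
\item[(M4)] There are a ball $\mathcal B$ centered at the origin and points $x^1,x^2,x^3$ such that $x^i+\mathcal B\subset\omega_\alpha\cup\omega_\beta$ and
\[
\sum_{i=1}^3u_*(x^i+x,t)=2\alpha+\beta+(\beta-\alpha)\chi_{\{x_1>0\}}\qquad(x\in\mathcal B,\ t\in\R).
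\]
\item[(M5)] For every $p=(p_0,p_1,p_2)\in\mathbb Q^3$ there is a set $O_p\subset\omega$ of positive measure such that, for $x\in O_p$,
\[
u_*(x,t)=\beta\iff p_1B(t)+p_2\big(B(t)^2-B'(t)\big)>p_0 .
\]
\end{enumerate}
\end{definition}

Condition (M4) supplies a flat jump. It uses three balls because (M3) forbids $u_*$ from being constant on a half-ball.

\begin{proposition}\label{prop:marked}
Let $w\in\X$ be $P$-periodic, with $a'(m_w(t))>0$ for all $t$. Then $w$ is the limit in $\X$ of a sequence of $P$-periodic marked controls. Their orbit measures converge to $\nu_w$.
\end{proposition}

\begin{proof}
The construction has three steps.

\noindent\textbf{Step 1.} \emph{Choice of the mortality.}
Let $\mathcal T_d$ be the space of real $P$-periodic trigonometric polynomials of degree at most $d$, where $d\ge3$. We claim that almost every $B\in\mathcal T_d$ satisfies (M1) and (M2).

For $s\ne\tilde s$ in $\T$, the linear map $B\mapsto(B,B',B'')(s)-(B,B',B'')(\tilde s)$ is onto $\R^3$, by trigonometric Hermite interpolation. The triples $(B,s,\tilde s)$ at which it vanishes therefore form a manifold of dimension $\dim\mathcal T_d-1$. Its projection to $\mathcal T_d$ is a null set, which gives (M1). Each Fourier coefficient of $\sigma$ is a real-analytic function of $B$. It is not identically zero, because one choice of $B$ gives $\sigma(t)=e^{\cos(2\pi t/P)-1}$, all of whose coefficients are positive. This gives (M2).

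We mollify $w$ in time and take a convex combination with $(\alpha+\beta)/2$. Thus we may assume that $\alpha+\delta\le w\le\beta-\delta$ for some $\delta>0$, and that $g_w:=\int_\omega w\,dx$ is continuous. The condition $a'(m_w)>0$ persists by Lemma \ref{lem:entire}. Now $m_w$ is of class $C^1$, and $a$ is a diffeomorphism on an open subinterval of $I$ containing the range of $m_w$.

Let $\varepsilon>0$ be small. Choose $B$ satisfying (M1) and (M2), so close to $a(m_w)$ in $C^1$ that
\[
\tilde m:=a^{-1}(B),\qquad g:=\tilde m'+f(\tilde m)
\]
are defined and $\|g-g_w\|_\infty\le\varepsilon$.

\noindent\textbf{Step 2.} \emph{Definition on a small set.}
Take three disjoint translates $x^i+\mathcal B\subset\omega$ of a small ball, and split $\mathcal B$ into three thick sets $E_1,E_2,E_3$. For $x\in\mathcal B$, let $u_*(x^i+x,t)=\beta$ if
\[
(x_1\le0\text{ and }x\in E_i)\quad\text{or}\quad(x_1>0\text{ and }x\notin E_i),
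\]
and let $u_*(x^i+x,t)=\alpha$ otherwise. In the open set $\omega\setminus\bigcup_i(x^i+\overline{\mathcal B})$, choose disjoint thick sets $O_\alpha$, $O_\beta$ and $O_p$, $p\in\mathbb Q^3$. Put $u_*=\alpha$ on $O_\alpha$ and $u_*=\beta$ on $O_\beta$, and define $u_*$ on $O_p$ by the rule in (M5). Then (M3)--(M5) hold. We arrange that the union $O$ of the three balls and of all these sets has measure at most $\varepsilon$.

\noindent\textbf{Step 3.} \emph{Definition on the rest of $\omega$.}
The function
\[
h(t):=\frac1{|\omega\setminus O|}\Big(g(t)-\int_Ou_*(x,t)\,dx-\int_{\omega\setminus O}w(x,t)\,dx\Big)
\]
is $O(\varepsilon)$, so $\alpha\le w+h\le\beta$ when $\varepsilon$ is small. Split $\omega\setminus O$ into finitely many Borel sets of diameter at most $\varepsilon$. On such a set $E$, let $u_*(x,t)$ equal $\beta$ for $x_1<r_E(t)$ and $\alpha$ otherwise. Here $r_E(t)$ is the smallest level, in a fixed large compact interval, for which
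\[
\int_Eu_*(x,t)\,dx=\int_E\big(w(x,t)+h(t)\big)\,dx .
\]
Then $\int_\omega u_*\,dx=g$. Hence $m_{u_*}=\tilde m$ and $b_{u_*}=B$, so $u_*$ is marked.

For every Lipschitz function $\zeta$ we have $\int_\omega(u_*-w)\zeta\,dx=O(\varepsilon)$, uniformly in $t$. Thus $u_*\to w$ in $\X$ as $\varepsilon\to0$. The orbit measures converge by dominated convergence.
\end{proof}

\section{Identification from the mean state}\label{sec:ident}
The next theorem is the core of the paper.

\begin{theorem}\label{thm:ident}
Let $u_*$ be a marked control with orbit measure $\nu_*$. If $\nu\in\mathcal I$ and $\bar y(\nu)=\bar y(\nu_*)$ in $\omega$, then $\nu=\nu_*$.
\end{theorem}

\begin{proof}
Write $\E$ and $\E_*$ for the expectations under $\nu$ and $\nu_*$, and set $\D=\E-\E_*$. Under $\nu_*$, the function $b$ has derivatives of all orders, namely $b^{(j)}(S_su_*)=B^{(j)}(s)$. Put
\[
F(\tau):=\chi_\omega\,\D[\kappa_\tau V]\in L^\infty(\Omega),\qquad K(\tau):=\D\kappa_\tau .
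\]
Both depend continuously on $\tau$ and are $O(e^{-a_0\tau})$. By \eqref{mean}, the hypothesis reads
\begin{equation}\label{vanish}
\int_0^\infty e^{\tau\Delta}F(\tau)\,d\tau=0\quad\text{in }\omega .
\end{equation}
The proof has six steps.

\noindent\textbf{Step 1.} \emph{The control is frozen on $\omega_\alpha\cup\omega_\beta$.}
Since $F(\tau)=\chi_\omega\D V+O(\tau)$, Lemma \ref{lem:cont} shows that $\D V$ has a continuous representative in $\omega$. It is nonnegative a.e.\ on $\omega_\alpha$, where $\E_*V=\alpha$, and nonpositive a.e.\ on $\omega_\beta$. Both sets are thick, so $\D V=0$ in $\omega$. As $\alpha\le V\le\beta$, we obtain
\begin{equation}\label{frozen}
V(x)=\alpha\ \ \nu\text{-a.s.\ for a.e.\ }x\in\omega_\alpha,\qquad V(x)=\beta\ \ \nu\text{-a.s.\ for a.e.\ }x\in\omega_\beta .
\end{equation}

\noindent\textbf{Step 2.} \emph{Moment identities.}
By \eqref{frozen} and (M4),
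\[
\sum_{i=1}^3F(\tau)(x^i+x)=K(\tau)\big(2\alpha+\beta+(\beta-\alpha)\chi_{\{x_1>0\}}\big)\quad\text{for a.e.\ }x\in\mathcal B .
\]
By Lemma \ref{lem:flat}, the Laplace transform of $K$ decays faster than every power. Hence Lemma \ref{lem:reg} applies, and its part (a) gives
\begin{equation}\label{moments}
\D[b^2]=0,\qquad\D[b^4-b'^2]=0,\qquad\|U_\tau\theta_2-\theta_2\|_{\Hs}=O(\tau^{1/2}).
\end{equation}
By the last estimate, in both $L^2(\nu)$ and $L^2(\nu_*)$,
\begin{equation}\label{taylor}
\kappa_\tau=1-\tau\theta_1+\int_0^\tau(\tau-s)\,\kappa_sU_s\theta_2\,ds=1-\tau\theta_1+\frac{\tau^2}2\theta_2+O(\tau^{5/2}).
\end{equation}
We claim that
\begin{equation}\label{theta}
\D\theta_j=0\quad\text{and}\quad\D[\theta_jV]=0\ \text{ a.e.\ in }\omega,\qquad j=0,1,2 .
\end{equation}
The case $j=0$ is Step 1. Let $j\in\{1,2\}$, and assume the claim for the smaller indices. By \eqref{taylor},
\[
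F(\tau)=\frac{(-\tau)^j}{j!}\,\chi_\omega\D[\theta_jV]+O(\tau^{j+1/2})\quad\text{in }L^\infty(\Omega).
\]
So $\D[\theta_jV]$ is continuous in $\omega$, by Lemma \ref{lem:cont}. By \eqref{frozen} it equals $\alpha\,\D\theta_j$ a.e.\ on $\omega_\alpha$ and $\beta\,\D\theta_j$ a.e.\ on $\omega_\beta$. By thickness it equals both constants throughout $\omega$. Since $\alpha\ne\beta$, the claim follows.

\noindent\textbf{Step 3.} \emph{The pair $(b,b')$ has the same law under $\nu$ and $\nu_*$.}
Let $p\in\mathbb Q^3$ and $\xi=p_1\theta_1+p_2\theta_2$. By (M5) and \eqref{theta}, for a.e.\ $x\in O_p$,
\[
(\beta-\alpha)\E_*(\xi-p_0)^+=\E_*[(\xi-p_0)(V(x)-\alpha)]=\E[(\xi-p_0)(V(x)-\alpha)]\le(\beta-\alpha)\E(\xi-p_0)^+ .
\]
By continuity, $\D(\xi-r)^+\ge0$ for every $r\in\R$ and every real linear combination $\xi$ of $\theta_1,\theta_2$. Choose $R$ with $|\xi|\le R$. Since $\D\xi=0$,
\[
2\int_{-R}^R\D(\xi-r)^+\,dr=\D[(\xi+R)^2]=\D[\xi^2].
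\]
If $\D[\xi^2]=0$, it follows that $\D(\xi-r)^+=0$ for all $r$, and then $\xi$ has the same law under both measures.

By \eqref{moments}, this applies to $\xi=b$. Hence $\D[b^3]=\D[b^4]=0$, and \eqref{moments} gives $\D[b'^2]=0$. The derivatives $bb'$ and $b^2b'$ have mean zero, so
\[
\D[\theta_1\theta_2]=\D[b^3]=0,\qquad\D[\theta_2^2]=\D[b^4+b'^2]=0 .
\]
Therefore $\D[\xi^2]=0$ for every combination $\xi$. By the Cram\'er--Wold theorem, $(\theta_1,\theta_2)$ has the same law under both measures, and so does $(b,b')$.

\noindent\textbf{Step 4.} \emph{The same holds for $(b,b',b'')$.}
Lemma \ref{lem:reg}(b) with $k=1$ gives $b'\in\Hs^1$. Let $\Lambda=(B,B'):\T\to\R^2$. For $\nu$-a.e.\ $v$, the function $b_v$ is of class $C^1$. By Step 3, $(b_v,b_v')(t)$ lies in the compact set $\Lambda(\T)$ for a.e.\ $t$, hence for all $t$.

Let $Z$ be the set of $s\in\T$ such that $B'(s)=0$, or $\Lambda(s)=\Lambda(\tilde s)$ for some $\tilde s\ne s$. This set is countable. Indeed, $B'$ has finitely many zeros. If $\Lambda(s)=\Lambda(\tilde s)$ with $s\ne\tilde s$ and $B'(s)\ne0$, then $B''(s)\ne B''(\tilde s)$ by (M1). The vectors $\Lambda'(s)$ and $\Lambda'(\tilde s)$ are then independent, so the pair $(s,\tilde s)$ is isolated.

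By Step 3, for $\nu$-a.e.\ $v$ and a.e.\ $t$ we thus have $(b_v,b_v')(t)=\Lambda(s)$ with $s\notin Z$. Near this point, $\Lambda(\T)$ is the graph of the smooth function $B'\circ B^{-1}$, where $B^{-1}$ is the local inverse of $B$ near $s$. So $b_v$ and $B$ solve the same scalar autonomous equation locally, and $b_v(t+\tau)=B(s+\tau)$ for small $|\tau|$. In particular
\[
b''=B''\big(\Lambda^{-1}(b,b')\big)\qquad\nu\text{-a.s.}
\]
The same formula holds $\nu_*$-a.s., which proves the assertion.

\noindent\textbf{Step 5.} \emph{The mortality is a translate of $B$.}
Lemma \ref{lem:reg}(b) with $k=2$ gives $b''\in\Hs^1$. So $b_v$ is of class $C^2$ for $\nu$-a.e.\ $v$. By Step 4 and (M1), there is a continuous function $s:\R\to\T$ such that
\[
(b_v,b_v',b_v'')(t)=(B,B',B'')(s(t))\quad\text{for all }t .
\]
The closed set $N=\{t:B'(s(t))=0\}$ has measure zero, by Step 3. Outside $N$ we have $s=B^{-1}(b_v)$ locally, whence $s'=b_v'/B'(s)=1$. Each bounded component of $\R\setminus N$ is therefore at least as long as the smallest gap between zeros of $B'$. There is such a component between any two points of $N$, so $N$ is discrete. Thus $s(t)=s(0)+t$.

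We have shown that $b_v=B(\varphi(v)+\cdot)$ for $\nu$-a.e.\ $v$. The phase $\varphi(v)\in\T$ is unique by (M1), and $\varphi(S_tv)=\varphi(v)+t$. By invariance, $\varphi$ is uniformly distributed under $\nu$, as it is under $\nu_*$.

\noindent\textbf{Step 6.} \emph{The phase determines the control.}
Under both measures,
\[
\kappa_\tau=e^{-\bar B\tau}\,\frac{\sigma(\varphi+\tau)}{\sigma(\varphi)} .
\]
Hence $K=0$, and $F(\tau)=0$ on $\omega_\alpha$ by \eqref{frozen}. Since $\sigma$ is entire, $F$ extends to an entire function of $\tau$ with values in $L^\infty(\Omega)$. If $F$ were not identically zero, its first nonzero Taylor coefficient at $0$ would be continuous in $\omega$, by Lemma \ref{lem:cont}. That coefficient would vanish on the thick set $\omega_\alpha$ and outside $\omega$, which is absurd. So $F=0$.

We take the Fourier coefficients of the periodic function $\tau\mapsto e^{\bar B\tau}F(\tau)$ and use (M2). For a.e.\ $x\in\omega$, this gives
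\[
\D\big[V(x)\,e^{2\pi ij\varphi/P}/\sigma(\varphi)\big]=0\quad\text{for all }j\in\mathbb Z .
\]
By density, $\D[V(x)h(\varphi)]=0$ for every $h\in L^2(\T)$. Let $h$ be the indicator function of $\{s:u_*(x,s)=\alpha\}$. Then
\[
\E[(V(x)-\alpha)h(\varphi)]=\E_*[(V(x)-\alpha)h(\varphi)]=0 ,
\]
so $V(x)=\alpha$ a.s.\ on the event $u_*(x,\varphi)=\alpha$. The same argument applies to $\beta$. Therefore $V(x)=u_*(x,\varphi)$ $\nu$-a.s., for a.e.\ $x$. Invariance and Fubini's theorem give $v=S_{\varphi(v)}u_*$ for $\nu$-a.e.\ $v$. As $\varphi$ is uniform, $\nu=\nu_*$.
\end{proof}

\section{The optimization problem on long horizons}\label{sec:long}
Our conclusions hold for all $u\in\Uad$ whose cost per unit time is within one of the optimum, that is,
\begin{equation}\label{near}
\J(u)\le\min_{\Uad}\J+T .
\end{equation}
In particular they hold for all optimal controls.

\begin{theorem}\label{thm:main}
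Let Assumption \ref{ass} hold and let $\nu_0\in\mathcal I$. Suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item[(i)] $a'>0$ on $I$;
\item[(ii)] $\nu_0=\nu_w$, where $w\in\X$ is periodic and $a'(m_w(t))>0$ for all $t$.
\end{enumerate}
Then for every neighborhood $\mathcal N$ of $\nu_0$ in $\mathcal P$ there are $y_d\in C_c^\infty(\omega)$ and $T_0>0$ with the following property: if $T\ge T_0$ and $u\in\Uad$ satisfies \eqref{near}, then $\nu_u^T\in\mathcal N$.
\end{theorem}

\begin{proof}
We may take $\mathcal N$ open. Lemma \ref{lem:dense} reduces case (i) to case (ii). By Proposition \ref{prop:marked}, $\mathcal N$ contains the orbit measure $\nu_*$ of a marked control $u_*$.

\noindent\textbf{Step 1.} \emph{Choice of the target.}
By \eqref{bound}, there is a constant $C_0$, independent of $y_d$ and $T$, such that
\begin{equation}\label{split}
0\le\J(v)-\frac T2\|y_d\|^2_{L^2(\Omega)}+\int_0^T(G(v),y_d)\,dt\le C_0T\quad\text{for all }v\in\Uad .
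\end{equation}
Let $\Psi(v)$ be the distance in $\X$ from $v$ to the orbit of $u_*$. The only $\nu\in\mathcal I$ with $\int\Psi\,d\nu=0$ is $\nu_*$. By compactness, there is $\varepsilon>0$ such that
\[
\mathcal I\setminus\mathcal N\subset\mathcal K:=\Big\{\nu\in\mathcal I:\int\Psi\,d\nu\ge\varepsilon\Big\}.
\]
The set $\{\bar y(\nu)|_\omega:\nu\in\mathcal K\}$ is convex and compact in $L^2(\omega)$. By Theorem \ref{thm:ident} it does not contain $\bar y(\nu_*)|_\omega$. Some element of $L^2(\omega)$ therefore separates this point strictly from the set, and by density we may take it in $C_c^\infty(\omega)$. After multiplying it by a constant, we obtain $y_d\in C_c^\infty(\omega)$ with
\begin{equation}\label{sep}
\big(\bar y(\nu_*)-\bar y(\nu),\,y_d\big)\ge C_0+2\quad\text{for all }\nu\in\mathcal K .
\end{equation}

\noindent\textbf{Step 2.} \emph{Long horizons.}
Suppose that $T_k\to\infty$, that $u_k$ satisfies \eqref{near} on $(0,T_k)$, and that $\nu_{u_k}^{T_k}\notin\mathcal N$. A subsequence of these measures converges to some $\nu\in\mathcal I\setminus\mathcal N$. By \eqref{forget}, along this subsequence,
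\[
\frac1{T_k}\int_0^{T_k}(G(u_k),y_d)\,dt\to(\bar y(\nu),y_d),\qquad\frac1{T_k}\int_0^{T_k}(G(u_*),y_d)\,dt\to(\bar y(\nu_*),y_d).
\]
Since $\J(u_k)\le\J(u_*)+T_k$, inequality \eqref{split} yields $(\bar y(\nu_*)-\bar y(\nu),y_d)\le C_0+1$. This contradicts \eqref{sep}.
\end{proof}

\begin{corollary}\label{cor:periodic}
Let Assumption \ref{ass} hold. Let $w\in\X$ be periodic with $a'(m_w(t))>0$ for all $t$, and let $L,\varepsilon>0$. Then there are $y_d\in C_c^\infty(\omega)$ and $T_0>L$ such that, whenever $T\ge T_0$ and $u\in\Uad$ satisfies \eqref{near}, the state $y=G(u)$ obeys
\[
\frac1T\int_0^{T-L}\min_{s\in\R}\big\|y(t+\cdot)-y_w(s+\cdot)\big\|_{L^\infty(\Omega\times(0,L))}\,dt\le\varepsilon .
\]
\end{corollary}

\begin{proof}
The function $\Phi(v)=\min_s\|y_v-y_w(s+\cdot)\|_{L^\infty(\Omega\times(0,L))}$ is continuous on $\X$ and vanishes on the orbit of $w$. Apply Theorem \ref{thm:main} with $\mathcal N=\{\nu\in\mathcal P:\int\Phi\,d\nu<\varepsilon/2\}$. By \eqref{forget}, the integrand above is at most $\Phi(S_tu)+Ce^{-a_0t/2}$. It remains to enlarge $T_0$.
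\end{proof}

\begin{remark}\label{rem:robust}\leavevmode
\begin{enumerate}
\item The target enters only through \eqref{sep}, where there is a margin of one. The conclusions therefore hold for all bounded static targets in an $L^2(\Omega)$-neighborhood of $y_d$, with $T_0$ depending on the target.
\item The total population of the prescribed regime need not oscillate. For example, let $\omega=\Omega$ be a disc, and let $w$ be any admissible profile rotating at any constant speed. Then $m_w$ is constant. If $a'>0$ at this single value, a static target makes the optimal states follow the rotating wave $y_w$, in the sense of Corollary \ref{cor:periodic}.
\end{enumerate}
\end{remark}

\section{Second order optimality conditions on long horizons}\label{sec:second}
Since the data are static, the time derivative of a solution of the optimality system solves the linearized optimality system. Multiplying it by a slowly varying function gives a critical direction along which the second derivative of $\J$ is small. In this section the constants may depend on $y_d$.

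\begin{lemma}\label{lem:jacobi}
Let $T\ge3$, and let $u\in\Uad$ satisfy \eqref{proj}, with state $y$ and adjoint state $q$. Then
\begin{equation}\label{local}
\int_t^{t+1}\big(\|y_t\|^2_{L^2(\Omega)}+\|q_t\|^2_{L^2(\Omega)}\big)\,ds\le C\qquad(1\le t\le T-2).
\end{equation}
Let $\rho$ be a Lipschitz function of time supported in $[1,T-1]$. Then $v=\rho u_t$ belongs to $L^2(\omega_T)$, vanishes outside $\{\alpha<u<\beta\}$, and satisfies
\begin{align}
|\J''(u)v^2|&\le C\big(\|\rho'y_t\|^2_{L^2(Q)}+\|\rho'q_t\|^2_{L^2(Q)}\big),\label{upper}\\
\|\rho y_t\|_{L^2(Q)}&\le C\big(\|v\|_{L^2(\omega_T)}+\|\rho'y_t\|_{L^2(Q)}\big).\label{lower}
\end{align}
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1.} \emph{Bounds independent of $T$.}
If $\Lo z=h$ and $z(0)=0$, then $l(z)'+f'(m)\,l(z)=l(h)$, and $f'(m)\ge a_0$. We estimate $l(z)$ first and then $z$, and find
\[
\|z(t)\|_{L^2(\Omega)}\le C\int_0^t(1+t-s)e^{-a_0(t-s)}\|h(s)\|_{L^2(\Omega)}\,ds .
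\]
Young's inequality gives
\begin{equation}\label{stable}
\|z\|_{L^p(0,T;L^2(\Omega))}\le C\|h\|_{L^p(0,T;L^2(\Omega))},\qquad p=1,2 .
\end{equation}
Since $\int_0^T(q,h)\,dt=\int_0^T(y-y_d,z)\,dt$, the case $p=1$ bounds $q$ in $L^\infty(0,T;L^2(\Omega))$. Hence $\Mo$ is bounded uniformly in $t$. Also, $y_t-\Delta y$ and $q_t+\Delta q$ are bounded in $L^\infty(0,T;L^2(\Omega))$. A cutoff in time and maximal $L^2$ regularity yield \eqref{local}.

\noindent\textbf{Step 2.} \emph{Differentiation in time.}
By \eqref{proj}, $u\in H^1_{loc}(0,T;L^2(\omega))$. Its derivative equals $-q_t/\mu$ on $\{\alpha<u<\beta\}$ and vanishes a.e.\ elsewhere. Thus
\begin{equation}\label{compl}
(q_t+\mu u_t)\,u_t=0\quad\text{a.e.\ in }\omega_T .
\end{equation}
Now $y_t-\Delta y$ and $q_t+\Delta q$ belong to $H^1_{loc}(0,T;L^2(\Omega))$. Difference quotients show that $y_t$ and $q_t$ are strong solutions, locally in $(0,T)$, of
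\[
\Lo y_t=u_t\chi_\omega,\qquad\Lo^*q_t=\Mo y_t .
\]
The second equation uses the fact that $y_d$ is static.

\noindent\textbf{Step 3.} \emph{The second derivative.}
We have $z_v=\rho y_t+r$, where $\Lo r=-\rho'y_t$ and $r(0)=0$. By \eqref{stable},
\[
\|r\|_{L^2(Q)}\le C\|\rho'y_t\|_{L^2(Q)},\qquad\|z_v\|_{L^2(Q)}\le C\|v\|_{L^2(\omega_T)} .
\]
This proves \eqref{lower}. The function $\zeta=\rho^2y_t+2\rho r$ has compact support in time, and $\Lo\zeta=\rho^2u_t\chi_\omega+2\rho'r$. Moreover $(\Mo z_v,z_v)=(\Mo y_t,\zeta)+(\Mo r,r)$, and $\int_0^T(\Mo y_t,\zeta)\,dt=\int_0^T(q_t,\Lo\zeta)\,dt$. Inserting this into \eqref{hess} and using \eqref{compl}, we get
\[
\J''(u)v^2=2\int_0^T\rho'\,(q_t,r)\,dt+\int_0^T(\Mo r,r)\,dt .
\]
Estimate \eqref{upper} follows.
\end{proof}

\begin{theorem}\label{thm:growth}
Let Assumption \ref{ass} hold, and suppose that $a$ is not constant on $I$. Then there are $y_d\in C_c^\infty(\omega)$ and $C,T_0>0$ with the following property. Let $T\ge T_0$, and let $u\in\Uad$ satisfy \eqref{proj} and \eqref{near}; for instance, $u$ may be any optimal control. For every integer $1\le k\le T/C$, the cone $C(u)$ contains a $k$-dimensional subspace on which
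\begin{equation}\label{soft}
|\J''(u)v^2|\le C\,\frac{k^2}{T^2}\,\|v\|^2_{L^2(\omega_T)} .
\end{equation}
Furthermore, if \eqref{growth} holds at $u$ for some $\gamma>0$, then $\eta\le CT^{-2}$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1.} \emph{Persistent oscillation.}
Choose $r_0$ in the interior of $I$ with $a'(r_0)>0$. For small $\delta>0$, put
\[
\tilde m(t)=r_0+\delta\sin2\pi t,\qquad w=(\tilde m'+f(\tilde m))/|\omega| .
\]
Then $w\in\X$, $m_w=\tilde m$ and $a'(m_w)>0$. Take $y_d$ from Corollary \ref{cor:periodic}, with $L=1$ and $\varepsilon=\delta/(64|\Omega|)$.

Let $N$ be the set of $t\in(0,T-1)$ at which the integrand in that corollary exceeds $\delta/(2|\Omega|)$. Then $|N|\le T/32$. For $t\in(0,T-1)\setminus N$, the function $l(y)$ is within $\delta/2$ of a translate of $\tilde m$ on $(t,t+1)$. Its oscillation on that interval is thus at least $\delta$, and
\begin{equation}\label{osc}
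\int_t^{t+1}\|y_t\|^2_{L^2(\Omega)}\,ds\ge\delta^2/|\Omega| .
\end{equation}

\noindent\textbf{Step 2.} \emph{The subspace.}
Let $\ell=T/(8k)$, and assume $\ell\ge\ell_0$, where the constant $\ell_0\ge2$ is fixed below. Divide $[T/8,7T/8]$ into $2k$ intervals of length $3\ell$. Since $|N|\le k\ell/4$, at least $k$ of them have a middle third that meets $N$ in measure at most $\ell/4$. Let $[t_0,t_0+\ell]$ be such a middle third. Inequality \eqref{osc} holds on a subset of $[t_0,t_0+\ell-1]$ of measure at least $\ell/4$. Integrating over this subset, we obtain
\[
\int_{t_0}^{t_0+\ell}\|y_t\|^2_{L^2(\Omega)}\,ds\ge c\ell .
\]
Select $k$ such intervals. Let $\rho_i$ be the continuous function that equals $1$ on the middle third of the $i$-th one, is affine on its two other thirds, and vanishes elsewhere. For $\xi\in\R^k$, put $\rho=\sum_i\xi_i\rho_i$ and $v=\rho u_t\in C(u)$. By the last inequality and \eqref{local},
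\[
\|\rho y_t\|^2_{L^2(Q)}\ge c\ell|\xi|^2,\qquad\|\rho'y_t\|^2_{L^2(Q)}+\|\rho'q_t\|^2_{L^2(Q)}\le C|\xi|^2/\ell .
\]
If $\ell_0$ is large enough, \eqref{lower} gives $\|v\|^2_{L^2(\omega_T)}\ge c\ell|\xi|^2$. So these directions form a $k$-dimensional space, and \eqref{upper} gives \eqref{soft}.

\noindent\textbf{Step 3.} \emph{The growth constant.}
Enlarge $T_0$ so that $k=1$ is allowed, and let $v\ne0$ be a direction from Step 2. Let $v_j$ equal $v$ where $|v|\le j$ and $\alpha+1/j\le u\le\beta-1/j$, and let it vanish elsewhere. Then $u+sv_j\in\Uad$ for small $|s|$, and $\J'(u)v_j=0$. Taylor's formula and \eqref{growth} give $\J''(u)v_j^2\ge\eta\|v_j\|^2_{L^2(\omega_T)}$. Since $v_j\to v$ in $L^2(\omega_T)$, the same holds for $v$, and \eqref{soft} yields $\eta\le CT^{-2}$.
\end{proof}

\begin{remark}
The hypothesis on $a$ cannot be dropped. If $a$ is constant on $I$ and $l(y^0)\in I$, then $G$ is affine on $\Uad$, and \eqref{growth} holds with $\eta=\mu$ for all $T$, $\gamma$ and $y_d$. Thus, when $l(y^0)\in I$, every static target admits a growth constant independent of $T$ if and only if $a$ is constant on $I$. By Remark \ref{rem:robust}, the conclusion of Theorem \ref{thm:growth} holds on a nonempty open set of targets in $L^\infty(\Omega)$. A genericity assumption on the target does not restore uniformity.
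\end{remark}

\section{Concluding remarks}\label{sec:concl}
For nonnegative data and $a'>0$ on $I$, stability and autonomy place no closed restriction on the long-time statistics of optimal controls, other than shift invariance. The quadratic growth theorem of \cite{KDM} admits no version that is uniform in the horizon for all static targets, unless $a$ is constant on $I$.

Our results have three limitations. First, the prescribed regime is reached approximately and on average in time; rare excursions and a slow drift of the phase are not excluded. Second, the target comes from a separation argument, so we control neither its size nor its sign. We do not know which regimes can be obtained with nonnegative targets. Third, Theorem \ref{thm:growth} is an upper bound on $\eta$, and we do not prove that the order $T^{-2}$ is attained.

\appendix
\section{Three technical lemmas}
In the first two lemmas, $F:[0,\infty)\to L^\infty(\Omega)$ is continuous, satisfies $\|F(\tau)\|_{L^\infty(\Omega)}\le Ce^{-a_0\tau}$, and fulfills \eqref{vanish}.

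\begin{lemma}\label{lem:cont}
Let $j\ge0$ be an integer and $F_j\in L^\infty(\Omega)$. If $F(\tau)=\tau^jF_j+O(\tau^{j+1/2})$ in $L^\infty(\Omega)$ as $\tau\to0$, then $F_j$ coincides a.e.\ in $\omega$ with a continuous function.
\end{lemma}

\begin{proof}
For $\tau>0$, the operator $e^{\tau\Delta}$ is a contraction from $L^\infty(\Omega)$ to $C(\overline\Omega)$. The semigroup is analytic on $C(\overline\Omega)$, see \cite[Section 3.1.5]{Lun}. Hence
\[
\|(1-\Delta)^{j+1}e^{\tau\Delta}\|_{L^\infty(\Omega)\to C(\overline\Omega)}\le C(1+\tau^{-j-1}).
\]
The remainder $R(\tau)=F(\tau)-\tau^je^{-\tau}F_j$ is $O(\tau^{j+1/2})$ at $0$ and decays exponentially at infinity. We apply $(1-\Delta)^{j+1}$ to \eqref{vanish} in the sense of distributions, and use $\int_0^\infty\tau^je^{-\tau}e^{\tau\Delta}\,d\tau=j!\,(1-\Delta)^{-j-1}$. This gives
\[
j!\,F_j=-\int_0^\infty(1-\Delta)^{j+1}e^{\tau\Delta}R(\tau)\,d\tau\quad\text{in }\omega .
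\]
The integral converges in $C(\overline\Omega)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\mathcal B$ be a ball centered at the origin, with $x^i+\mathcal B\subset\omega$ for $i=1,2,3$. Let $K$ be a continuous scalar function with $K(\tau)=O(e^{-a_0\tau})$. Suppose that, for some constants $d_0$ and $d_1\ne0$ and for every $\tau$,
\[
\sum_{i=1}^3F(\tau)(x^i+x)=K(\tau)\big(d_0+d_1\chi_{\{x_1>0\}}\big)\quad\text{for a.e.\ }x\in\mathcal B .
\]
Then, for every $N$,
\begin{equation}\label{flat}
\int_0^\infty e^{-\lambda\tau}K(\tau)\,d\tau=O(\lambda^{-N})\quad\text{as }\lambda\to+\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma_s(r)=(4\pi s)^{-1/2}e^{-r^2/4s}$. For fixed $\tau$, the function
\[
Z_\tau(x,s)=\sum_{i=1}^3\big(e^{s\Delta}F(\tau)\big)(x^i+x)-K(\tau)\Big(d_0+d_1\int_{-\infty}^{x_1}\Gamma_s(r)\,dr\Big)
\]
solves the heat equation in $\mathcal B\times(0,\infty)$. It is bounded by $Ce^{-a_0\tau}$ and tends to $0$ in $L^2(\mathcal B)$ as $s\to0$. Extended by zero to $s\le0$, it solves the heat equation in $\mathcal B\times\R$. By interior estimates, each of its space derivatives is $O(e^{-a_0\tau})$ on $\frac12\mathcal B\times\R$. Hence $\int_0^\infty Z_\tau(x,\tau)\,d\tau$ is smooth in $\frac12\mathcal B$.

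By \eqref{vanish}, the sum over $i$ contributes nothing to this integral. Differentiating in $x_1$, we see that
\[
W(r):=\int_0^\infty K(\tau)\,\Gamma_\tau(r)\,d\tau
\]
is smooth near $r=0$. For $r\ne0$ we have $|\partial_r^j\Gamma_\tau(r)|\le C_{j,N}\,\tau^N|r|^{-2N-j-1}$ for all $j,N\ge0$. Thus $W$ is a Schwartz function. So is its Fourier transform, which equals $\int_0^\infty K(\tau)e^{-\tau\xi^2}\,d\tau$.
\end{proof}

The last lemma uses the notation of Section \ref{sec:prel}. The spaces $\Hs$ and $\Hs^1$ in its statement refer to $\nu$.

\begin{lemma}\label{lem:reg}
Let $\nu_*$ be the orbit measure of a marked control, let $\nu\in\mathcal I$, and set $\D=\E-\E_*$. Suppose that $K(\tau)=\D\kappa_\tau$ satisfies \eqref{flat} for every $N$.
\begin{enumerate}
\item[(a)] We have $\D[b^2]=\D[b^4-b'^2]=0$, and $\|U_\tau\theta_2-\theta_2\|_{\Hs}=O(\tau^{1/2})$ as $\tau\to0$.
\item[(b)] Let $k\in\{1,2\}$, and assume $b'\in\Hs^1$ if $k=2$. If $(b,\dots,b^{(k)})$ has the same law under $\nu$ and $\nu_*$, then $b^{(k)}\in\Hs^1$.
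\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\in\{1,2\}$, with $b'\in\Hs^1$ if $k=2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $\Hs$.

\noindent\textbf{Step 1.} \emph{An expansion of the resolvent.}
Put $\phi=A^{k+1}1$ and $\phi^*=(A^*)^{k+1}1=(-1)^k\phi+\psi$. Explicitly,
\[
k=1:\ \ \phi=b^2-b',\ \ \psi=2b^2;\qquad k=2:\ \ \phi=b^3-3bb'+b'',\ \ \psi=6bb' .
\]
In both cases $\psi\in\Hs^1$. For $\lambda\ge1$, let
\[
h_\lambda=\lambda(\lambda+A)^{-1}\phi,\qquad e_\lambda=\phi-h_\lambda=\lambda^{-1}Ah_\lambda .
\]
Then $\|h_\lambda\|\le\|\phi\|$, and $e_\lambda\to0$ as $\lambda\to\infty$. We use the identity $(\lambda+A)^{-1}=\lambda^{-1}-\lambda^{-1}(\lambda+A)^{-1}A$ exactly $k+1$ times, and then the same identity for $A^*$ another $k+1$ times. This gives
\begin{equation}\label{res}
\int_0^\infty e^{-\lambda\tau}\E\kappa_\tau\,d\tau=\langle(\lambda+A)^{-1}1,1\rangle=\sum_{j=0}^{2k+2}\frac{(-1)^jc_j}{\lambda^{j+1}}-\frac{\langle e_\lambda,\phi^*\rangle}{\lambda^{2k+3}},
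\end{equation}
where $c_j=\langle A^j1,1\rangle$ for $j\le k$, and $c_{k+1+i}=\langle\phi,(A^*)^i1\rangle$ for $0\le i\le k+1$. For $k=1$ we find $c_2=\E[b^2]$ and $c_4=\E[b^4-b'^2]$.

We now expand $\langle e_\lambda,\phi^*\rangle$. Since differentiation is skew-adjoint,
\[
\langle e_\lambda,\phi\rangle=\|e_\lambda\|^2+\lambda^{-1}\E[bh_\lambda^2],\qquad\E[bh_\lambda e_\lambda]=\lambda^{-1}\E\big[(b^2+\tfrac12b')h_\lambda^2\big]=O(\lambda^{-1}).
\]
Moreover
\[
\E[bh_\lambda^2]=\E[b\phi^2]-2\E[bh_\lambda e_\lambda]-\E[be_\lambda^2],\qquad\langle e_\lambda,\psi\rangle=\lambda^{-1}\langle\phi-e_\lambda,A^*\psi\rangle .
\]
Combining these four identities, we obtain
\begin{equation}\label{rem}
\langle e_\lambda,\phi^*\rangle=(-1)^k\|e_\lambda\|^2+\frac d\lambda+O\big(\lambda^{-2}+\lambda^{-1}\|e_\lambda\|\big),\qquad d:=\E\big[(-1)^kb\phi^2+\phi\,A^*\psi\big].
\end{equation}
The number $d$ is the expectation of a fixed polynomial in $b,\dots,b^{(k)}$.

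\noindent\textbf{Step 2.} \emph{Comparison of the two measures.}
Formulas \eqref{res} and \eqref{rem} also hold for $\nu_*$, with coefficients $c_j^*$ and $d^*$. For that measure $\phi$ lies in the domain of $A$, so the corresponding $e_\lambda$ is $O(\lambda^{-1})$. We subtract the two expansions and use \eqref{flat}. Since $e_\lambda\to0$, we first get $c_j=c_j^*$ for $j\le2k+2$. What remains gives
\[
\|e_\lambda\|^2\le|d-d^*|\,\lambda^{-1}+C\big(\lambda^{-2}+\lambda^{-1}\|e_\lambda\|\big),
\]
and hence
\begin{equation}\label{key}
\|e_\lambda\|^2\le2|d-d^*|\,\lambda^{-1}+C\lambda^{-2}.
\end{equation}
Note also that $h_\lambda'=bh_\lambda-\lambda e_\lambda$.

For (a), take $k=1$, so that $\phi=\theta_2$. The two identities are $c_2=c_2^*$ and $c_4=c_4^*$. By \eqref{key} with $\lambda=1/\tau$,
\[
\|U_\tau\phi-\phi\|\le2\|e_\lambda\|+\tau\|h_\lambda'\|=O(\tau^{1/2}).
\]

For (b), equality of the laws gives $d=d^*$. By \eqref{key}, $h_\lambda'$ is then bounded in $\Hs$. Since $h_\lambda\to\phi$, we conclude that $\phi\in\Hs^1$. Finally $\phi-(-1)^kb^{(k)}\in\Hs^1$, so $b^{(k)}\in\Hs^1$.
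\end{proof}

\end{document}
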